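# The Learning Time of Decentralized Heterogeneous Multi-Player Bandits with Arbitrarily Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a decentralized bandit problem in which $K$ players share $M$ arms. Mean rewards depend on the player and on the number of players on the arm, and each player sees only its own actions and rewards. We ask how many rounds are needed to bring the average reward within $\epsilon$ of the optimum when $K$ is arbitrarily large. The means are Lipschitz in the fractional load and drop under congestion, and the players have IDs, a clock and a shared random seed. For fixed $M$, the answer is $\tilde\Theta(\epsilon^{-\max\{3,M-1\}})$, with no dependence on $K$. A central controller needs $\tilde\Theta(\epsilon^{-3})$ rounds for every $M$. Decentralization therefore leaves the exponent unchanged for up to four arms, and raises it by one for each further arm. The exponent grows linearly in $M$ even when all rewards are independent Bernoulli variables.

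## I. Introduction

In a multi-armed bandit (MAB), a player must find a good arm while collecting rewards from arms of unknown quality. When many players share the arms, as radios share channels, what has to be learned is an allocation. This paper determines how long that takes when the population is arbitrarily large and nobody coordinates it.

### A. Multi-player multi-armed bandits

Magesh and Veeravalli [1] introduced a model that combines heterogeneous players with non-zero rewards on collisions, and that allows more players than arms. They obtain regret $O(\log^{1+\delta}T)$ on each fixed instance. Their bound carries a factor $K^2MN$, where $N\ge K/M$ is the largest load with a non-zero reward, and their players must tell consecutive loads apart. They note that their method is meant for small systems, and that no lower bound beyond the centralized one was known.

These two issues are related. When thousands of players share an arm, one more player barely changes the rewards, so an individual cannot be heard quickly. The optimal allocation nevertheless depends on the private preferences of individuals. It is not evident that it can be learned in a time that stays bounded as $K$ grows.

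### B. Previous related work on decentralized multi-player MABs

One line of work [1], [3] builds on the content/discontent dynamics of Marden, Young and Pao [2]. A recent variant uses explicit one-bit messages [4]. Another line sends messages through deliberate collisions, and comes close to centralized regret when collisions give zero reward [5], [6]. Non-zero collision rewards are treated in [7] for homogeneous players and in [8] for heterogeneous congestion models. See [9] for a survey. The coordination costs in these works grow with $K$. A separation from centralized learning is known when collisions convey no information at all [10].

Offline welfare maximization in player-specific congestion games is studied in [11]. For large populations, Yardim, Cayci and He [12] give independent bandit learners for Lipschitz payoffs, including soft collisions. Their players are homogeneous and their target is a Nash equilibrium. Cui, Fazel and Du [13] reach the social optimum of a nonatomic congestion game through a central tax designer. Limits on how fast an individual can inform a noisy population appear in [14].

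### C. Our Contributions

We give a decentralized policy whose learning time is bounded independently of $K$, and a lower bound that matches it up to logarithms. The lower bound allows arbitrary signaling through collisions. We are not aware of an earlier population-independent guarantee for this model, or of an earlier separation in it whose exponent grows with $M$.

The proofs use several existing ideas:

- The policy computes sums through interference, as in computation over multiple-access channels [15]. It uses a factorization of range queries familiar from local privacy [16], multilevel estimation [17], and Rabin's common-coin agreement [18].
- The main lower bound combines the statistical-query hardness of parities [19] with a pattern-matrix construction [20].
- The centralized lower bound is the usual one for Lipschitz bandits [21].

## II. System Model

There are $K\ge2$ players and $M\ge2$ arms, and we write $d=M-1$. At time $t$ the players choose a profile $\mathbf a_t\in[M]^K$. The load $k_m(\mathbf a)$ is the number of players on arm $m$, and $\mathbf k(\mathbf a)$ is the vector of loads.

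Given the past and $\mathbf a_t$, the reward vector has a law on $[0,1]^K$ that depends only on $\mathbf a_t$. Player $j$ has mean reward $\mu_j(m,n)$ on arm $m$ at load $n$. As in [1], the joint law of the rewards of different players is not restricted. We set $\mu_j(m,0)=\mu_j(m,1)$ and assume, for known constants $L\ge\gamma>0$ and every $j$, that

$$|\mu_j(m,n)-\mu_j(m,n')|\le L|n-n'|/K, \tag{A1}$$

$$\frac1M\sum_{m=1}^M\big(\mu_j(m,1)-\mu_j(m,K)\big)\ge\gamma. \tag{A2}$$

Assumption (A1) is the usual large-population scaling. Assumption (A2) says that every player feels congestion. If rewards vanish above a load $N<K$, as in [1], it only requires an average solo reward of at least $\gamma$. We do not assume monotonicity, a unique optimum, or any separation between loads.

Let

$$J(\mathbf a)=\frac1K\sum_j\mu_j\big(a_j,k_{a_j}(\mathbf a)\big),\qquad J^*=\max_{\mathbf a}J(\mathbf a).$$

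The *gap* at time $t$ is $J^*-\mathbb E J(\mathbf a_t)$. The regret $R(T)$ is $K$ times the sum of the gaps up to time $T$.

In a *decentralized* policy, each player observes only its own actions and rewards. As in [1], the players have IDs and a common clock, and may use $K$. They also share a random seed that is independent of the instance, and variables drawn from it are called *public*. A *centralized* policy sees all rewards.

Let $\tau_K(\epsilon)$ be the least $T$ for which some decentralized policy has gap at most $\epsilon$ at all times $t\ge T$, on every $K$-player instance. The *learning time* is

$$\tau(\epsilon)=\sup_{K\ge2}\tau_K(\epsilon).$$

Define $\tau^{\rm c}(\epsilon)$ in the same way for centralized policies.

Throughout, $C,c>0$ are constants that depend only on $M,L,\gamma$ and may change between lines. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide such constants and powers of $\log(1/\epsilon)$, $\log T$ or $\log q$. They never hide a dependence on $K$.

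## III. Algorithm

Put $\beta=\max\{3,M-1\}$. The policy keeps the three-phase epochs of [1], [3] and has a new matching phase.

> **Algorithm 1: Policy for player $j$**
>
> For epochs $\ell=4,5,\dots$, with $q=2^\ell$:
> 1. **Exploration phase.** Build an integer table $u_j(m,n)\approx q\mu_j(m,n)$ (Section V).
> 2. **Matching phase.** Run Algorithm 2 to obtain an arm (Section VI).
> 3. **Exploitation phase.** Play that arm for $q^{\beta+1}$ rounds.

> **Algorithm 2: Matching phase**
> 1. For each load vector on a grid, estimate the value of the best assignment with those loads.
> 2. Agree on a nearly best load vector.
> 3. For each rule in a public family of pricing rules, estimate the loads it would produce.
> 4. Agree on a rule that nearly produces the chosen loads, and output the arm it prescribes.

Steps 1 and 3 use only population averages. Every step has a deterministic length, so estimation errors never disturb the schedule.

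## IV. Main Result

**Theorem 1.** *Fix $M\ge2$, $L\ge M+13$ and $0<\gamma\le1/8$. As $\epsilon\to0$,*

$$\tau(\epsilon)=\tilde\Theta\big(\epsilon^{-\max\{3,M-1\}}\big),\qquad \tau^{\rm c}(\epsilon)=\tilde\Theta(\epsilon^{-3}).$$

*The upper bounds hold for all $L\ge\gamma>0$. The lower bounds use only instances whose means are nonincreasing in the load and vanish above $N=7K/8$.*

*Proof.* By Theorem 3, exploration and matching take $\tilde O(q^\beta)$ rounds and leave a gap of at most $C\log^2q/q$. Choose a power of two $q=\tilde O(1/\epsilon)$ that makes this at most $\epsilon$, run these phases once, and exploit forever. Theorem 3 gives the centralized upper bound in the same way.

For the lower bounds, apply Theorem 4 with the largest admissible $q$ for which the gap stated there exceeds $\epsilon$. Then $q=\tilde\Omega(1/\epsilon)$. Part (a) gives $\tau(\epsilon)\ge cq^{M-1}$, and part (b) gives $\tau(\epsilon)\ge\tau^{\rm c}(\epsilon)\ge cq^3$. ∎

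The next two results take $L$ and $\gamma$ as in Theorem 1.

**Corollary 1.** *Let $M\ge4$. Algorithm 1 has $R(T)\le K\cdot\tilde O(T^{1-1/M})$ for all $K$. For every large $T$ there is $K=O(T)$ such that every decentralized policy has $R(T)\ge K\cdot\tilde\Omega(T^{1-1/(M-1)})$ on some instance. A centralized policy achieves $K\cdot\tilde O(T^{3/4})$.*

*Proof.* By Theorem 3, an epoch costs regret $K\cdot\tilde O(q^\beta)$. The last epoch begun by time $T$ has $q=O(T^{1/(\beta+1)})$. Summing over epochs gives the first claim, and replacing $\beta$ by $3$ gives the last. For the lower bound, sum Theorem 4(a) over $t\le T$, using the least admissible $q$ with $cq^d\ge T$. ∎

In the instances of Theorem 4, players on the same arm experience a common random channel state. The exponent grows with $M$ without this correlation as well.

**Theorem 2.** *Let $M\ge4$. Restrict to instances with nonincreasing means whose rewards, given the profile, are independent Bernoulli variables. The decentralized learning time is still $\tilde\Omega(\epsilon^{-(M-1)/6})$.*

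The proof is in Appendix C.

**Remark 1.** For homogeneous players, the learning time is $\tilde\Theta(\epsilon^{-3})$ for every $M$, by Theorems 3 and 4(b). If the means do not depend on the load, the players can learn separately. The growing exponent therefore needs both of the features that [1] combined.

**Remark 2.** The shared seed cannot be dropped. Without it, $\Omega(\log K)$ rounds are needed even for a fixed small $\epsilon$ (Appendix D).

## V. Exploration Phase

Fix an epoch. Let $\delta=q^{-C_0}$, where the constant $C_0$ is chosen in Section VI.

**Lemma 1.** *In $\tilde O(q^3)$ rounds, each player $j$ obtains a table $u_j(m,n)\in\{0,\dots,q\}$, for $m\in[M]$ and $0\le n\le K$. The table always satisfies*

$$|u_j(m,n)-u_j(m,n')|\le Lq|n-n'|/K+2(L+1). \tag{1}$$

*With probability at least $1-\delta$, it also satisfies*

$$|u_j(m,n)-q\mu_j(m,n)|\le L+1\quad\text{for all }m,n. \tag{2}$$

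*Proof.* For each arm $m$ and each $i\in[q]$, let $n_i=\lceil iK/q\rceil$. Cover the players by $\lceil K/n_i\rceil\le2q/i$ sets of exactly $n_i$ players. Each set in turn plays arm $m$ for $Cq^2\log(q/\delta)$ rounds, while everyone else plays another arm. This takes $\tilde O(q^3)$ rounds in total. By Hoeffding's inequality, with probability at least $1-\delta$, player $j$ learns every $\mu_j(m,n_i)$ to within $1/(2q)$.

For $n\in[K]$, the index $i=\lfloor(n-1)q/K\rfloor+1$ satisfies $n\le n_i<n+K/q$. Let $u_j(m,n)$ be the nearest integer to $q$ times the estimate at $n_i$, and let $u_j(m,0)=u_j(m,1)$. Then (2) follows from (A1). Since (2) implies (1), a player whose table violates (1) can replace it by the zero table. ∎

## VI. Matching Phase

### A. Description of the Matching Phase Algorithm

We use three protocols, whose proofs are in Appendix A. The first reads a population average through an unknown nonlinear reward function. Its noise is of constant order, but its bias is very small.

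**Lemma 2.** *Suppose each player $i$ holds $v_i\in[0,1]$, and let $0<\eta<1/2$. In $C\log(1/\eta)$ rounds, each player $j$ obtains $Z_j$ with $|Z_j|\le C$ and*

$$\Big|\mathbb E[Z_j\mid\text{past}]-\frac1K\sum_iv_i\Big|\le2\eta.$$

Let $\Gamma=\{-q,\dots,q\}^M$. A *box* is a subset of $\Gamma$ that is a product of intervals.

**Lemma 3.** *Suppose each player $i$ holds a signed measure $\rho_i$ on $\Gamma$ with $\|\rho_i\|_1\le h$, where $1\le h\le Cq$ is known. In $\tilde O(h^2)$ rounds, each player obtains estimates of $\frac1K\sum_i\rho_i(B)$ for all boxes $B$. For each player, with probability at least $1-\delta$ given the past, all these estimates have error at most $1$.*

Call a player *faulty* if its table violates (2), or if its estimates fail in some use of Lemma 3 during the epoch. Otherwise call it *sound*. The averages in Lemma 3 always refer to the inputs actually held, including those of faulty players.

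An epoch will use Lemma 3 at most $q^C$ times, with $C$ independent of $C_0$. We choose $C_0$ so that each player is faulty with probability at most $q^{-2}$. By Markov's inequality, the event

$$\mathcal E=\{\text{at most }K/q\text{ players are faulty}\}$$

has probability at least $1-1/q$. We take no union bound over players.

**Lemma 4.** *Let $\mathcal S$ be a public set of size at most $q^C$, and let each player hold a function $F_j:\mathcal S\to\mathbb R$. There is a protocol of $\tilde O(1)$ rounds for which the following holds outside an event of probability $1/q$. If $\mathcal E$ occurs and all sound players have $\|F_j-F\|_\infty\le\eta$, then they all output the same $s\in\mathcal S$, and $F(s)\ge\max F-C\eta\log q$.*

**Values and prices.** A load vector is a vector $\mathbf n$ of $M$ nonnegative integers with sum $K$. Using the tables of all players, define

$$\hat J(\mathbf a,\mathbf n)=\frac1K\sum_ju_j(a_j,n_{a_j}),\qquad W(\mathbf n)=\max_{\mathbf k(\mathbf a)=\mathbf n}\hat J(\mathbf a,\mathbf n),$$

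$$\Phi(\mathbf n,p)=\frac1K\sum_j\max_m\big(u_j(m,n_m)-p_m\big).$$

Then

$$W(\mathbf n)=\min_{p\in\{0,\dots,q\}^M}\Big[\Phi(\mathbf n,p)+\frac{\langle p,\mathbf n\rangle}K\Big]. \tag{3}$$

Indeed, the maximization is a transportation problem, whose primal and dual linear programs have integer optima. Adding a constant to all prices leaves the bracket unchanged, so we may take $\min_mp_m=0$. A price above $q$ can then be lowered to $q$ without changing $\Phi$.

Let $\mathcal N_i$ be the set of load vectors whose first $d$ coordinates are multiples of $2^i$. The grid in Step 1 is $\mathcal N_{i_0}$, where $i_0=\max\{0,\lfloor\log_2(K/q)\rfloor\}$. Step 2 applies Lemma 4 with $F=W$.

**Rules.** Divide the IDs into consecutive blocks of size $\lceil K/q\rceil$, the last possibly shorter. Let $\zeta_j\in[q]$ be the block of player $j$. A *rule* $\sigma$ consists of:

- a price vector $p\in\{0,\dots,q\}^M$;
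- for each nonempty $A\subseteq[M]$, a partition of $[q]$ into possibly empty intervals $I_{A,m}$, $m\in A$.

There are at most $q^C$ rules. Given $\mathbf n$ and $\sigma$, player $j$ computes the set

$$A_j=\arg\max_m\big(u_j(m,n_m)-p_m\big)$$

and chooses the arm $m\in A_j$ with $\zeta_j\in I_{A_j,m}$. Let $\mathbf a^\sigma$ be the resulting profile, and define its load mismatch by

$$G(\sigma)=\frac qK\|\mathbf k(\mathbf a^\sigma)-\mathbf n\|_1.$$

Step 4 applies Lemma 4 with $F=-G$.

### B. Analysis of the Matching Phase Algorithm

Estimating each value of $W$ separately would take about $q^{d+2}$ rounds. We save a factor $q^2$ by estimating differences between nearby load vectors, for all prices at once.

**Lemma 5.** *Step 1 can be carried out in $\tilde O(q^{\max\{2,d\}})$ rounds, so that every sound player knows $W$ on $\mathcal N_{i_0}$ to within $C\log q$.*

*Proof.* Write $\psi_p(v)=\max_m(v_m-p_m)$ and $u_j(\mathbf n)=(u_j(m,n_m))_m$. For integer vectors $v$ and $p$,

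$$\psi_p(v+e_m)-\psi_p(v)=\mathbf 1\{v_m-v_{m'}\ge p_m-p_{m'}\ \text{for all }m'\}. \tag{4}$$

Suppose that $\|u_j(\mathbf n)-u_j(\mathbf n')\|_\infty\le h$ for every $j$. Player $j$ joins $u_j(\mathbf n')$ to $u_j(\mathbf n)$ by a shortest lattice path. For each edge $\{v,v+e_m\}$ of the path, it places a mass at $(v_m-v_{m'})_{m'}\in\Gamma$. The mass is $+1$ for an upward step and $-1$ for a downward step. The edges in direction $m$ give a measure $\rho_{j,m}$ of norm at most $h$, which does not depend on $p$. By (4),

$$\Phi(\mathbf n,p)-\Phi(\mathbf n',p)=\sum_m\frac1K\sum_j\rho_{j,m}(B_{m,p}),$$

where $B_{m,p}=\{y\in\Gamma:y_{m'}\ge p_m-p_{m'}\text{ for all }m'\}$ is a box. Thus $M$ uses of Lemma 3 estimate this difference for all $p$, with error at most $M$, in $\tilde O(h^2)$ rounds.

Let $i_1=\lfloor\log_2K\rfloor+1$. The set $\mathcal N_{i_1}$ has one element. We estimate $\Phi$ there by using paths from the zero vector, with $h=q$, since $\psi_p(0)$ is known.

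For $i_0\le i<i_1$ and $\mathbf n\in\mathcal N_i$, obtain a parent $\mathbf n'\in\mathcal N_{i+1}$ by rounding the first $d$ coordinates down. At these levels $1\le K/2^i<2q$. Since $\|\mathbf n-\mathbf n'\|_\infty\le d2^i$, inequality (1) allows $h=Cq2^i/K$. Also $|\mathcal N_i|\le(2K/2^i)^d$. Estimating all differences at level $i$ therefore takes

$$\tilde O\big(q^2(K/2^i)^{d-2}\big)\le\tilde O\big(q^{\max\{2,d\}}\big)$$

rounds. There are $O(\log q)$ levels. Adding the differences along the chain of parents gives every $\Phi(\mathbf n,p)$ to within $C\log q$, and (3) finishes the proof. ∎

**Lemma 6.** *Suppose that $\mathcal E$ occurs and the sound players hold the same $\mathbf n$. Step 3 can be carried out in $\tilde O(q^2)$ rounds, so that every sound player knows $G$ to within $C$. Moreover, $\min_\sigma G(\sigma)\le C$.*

*Proof.* For each arm $m$, player $j$ forms a point of $\Gamma$. Its $m$th coordinate is $\zeta_j$, and its other coordinates are $u_j(m,n_m)-u_j(m',n_{m'})$. For $A\ni m$, the condition "$A_j=A$ and $\zeta_j\in I_{A,m}$" says that this point lies in a box determined by $\sigma$.

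Apply Lemma 3 with a mass $q$ at the point. Faulty players, who may hold the wrong $\mathbf n$, change each average by at most $1$. Summing over $A$ gives $qk_m(\mathbf a^\sigma)/K$ to within $C$, for all $\sigma$.

For the last claim, let $p$ attain (3) and let $\mathbf a$ attain $W(\mathbf n)$. Equality in (3) forces $a_j\in A_j$ for every $j$. Within each class of players having the same set $A_j$, permute the arms so that they are nondecreasing in the ID. This preserves the loads.

Now give all members of a class within a block the arm of the first of them. At most $M$ blocks per class are affected, so at most $M2^M(\lceil K/q\rceil-1)\le CK/q$ players move. In each class the arm is now a nondecreasing function of the block, so the profile comes from a rule. ∎

**Theorem 3.** *Exploration and matching take $\tilde O(q^\beta)$ rounds and produce a profile $\mathbf a$ with*

$$J^*-\mathbb EJ(\mathbf a)\le C\log^2q/q.$$

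*For a central controller, or for homogeneous players, $\tilde O(q^3)$ rounds suffice.*

*Proof.* The duration follows from Lemmas 1 and 4–6. With probability at least $1-3/q$, the event $\mathcal E$ occurs and both uses of Lemma 4 succeed. We work on this event.

If profiles $\mathbf b$ and $\mathbf b'$ differ in at most $CK/q$ players, then (A1) and (2) give, for every load vector $\mathbf n$,

$$|qJ(\mathbf b')-\hat J(\mathbf b,\mathbf n)|\le C\Big(1+\frac qK\|\mathbf k(\mathbf b)-\mathbf n\|_1\Big). \tag{5}$$

Start from an optimal profile, and move at most $2^{i_0}-1\le K/q$ players from each of the first $d$ arms to arm $M$, so that the loads lie on the grid. By (5), the maximum of $W$ on the grid is at least $qJ^*-C$. By Lemmas 4 and 5, the agreed load vector satisfies

$$W(\mathbf n)\ge qJ^*-C\log^2q.$$

By Lemmas 4 and 6, the agreed rule has $G(\sigma)\le C\log q$. If $p$ is its price vector, then by (3),

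$$\hat J(\mathbf a^\sigma,\mathbf n)=\Phi(\mathbf n,p)+\frac{\langle p,\mathbf k(\mathbf a^\sigma)\rangle}K\ge W(\mathbf n)-G(\sigma).$$

The profile $\mathbf a$ actually played differs from $\mathbf a^\sigma$ only at faulty players. Hence (5) gives $qJ(\mathbf a)\ge qJ^*-C\log^2q$. The excluded event adds at most $3/q$ to the gap.

A central controller knows all tables after exploration. It plays an assignment that maximizes $W$, and (5) gives the same bound. For homogeneous players, replace Step 1 by the local estimate $\frac1K\sum_mn_mu_j(m,n_m)$. On $\mathcal E$, this is within $C$ of $W(\mathbf n)$ for every sound $j$. ∎

## VII. Lower Bounds

Call $q=2^r$ *admissible* if $r\equiv3\pmod4$ and $q$ is sufficiently large. Let $D=q^d$ and $\alpha=1/(64Mq)$, and let $K$ be a multiple of $4M^2q$.

### A. Description of the Instances

We construct $D$ candidate load vectors, of which one is slightly better than the rest. The better one is marked by a correlation among each player's preferences for all $M$ arms.

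Write $y=n/K$ for a fractional load. For real $y$, define

$$g(y)=\frac1{2\max\{1,2My\}},\qquad \kappa(y)=\cos^2\Big(\frac\pi2\min\{1,(8y-6)_+\}\Big).$$

Thus $\kappa=1$ for $y\le3/4$ and $\kappa=0$ for $y\ge7/8$. Any vector of fractional loads satisfies

$$\sum_my_m\Big(\frac14+\frac{g(y_m)}2\Big)\le\frac38, \tag{6}$$

with equality when every $y_m\ge1/(2M)$.

For $0\le i<q$, let $y^{(i)}=\frac1M-\frac i{4M^2q}$, and let $i_1,\dots,i_r$ be the binary digits of $i$. Let $\iota(y)$ be $4M^2q(1/M-y)$ clipped to $[0,q-1]$. The tent functions $\lambda_i(y)=(1-|\iota(y)-i|)_+$ sum to one.

The first $K/(2M)$ players are *informed*. Each has a type $\theta$ consisting of signs $\theta_0$ and $\theta_{m,s,b}$, for $m\in[d]$, $s\in[r]$ and $b\in\{0,1\}$. The other players have $\theta=0$. Set

$$S_m(\theta,y)=\sum_i\lambda_i(y)\sum_{s=1}^r\theta_{m,s,i_s}\quad(m\le d),\qquad S_M(\theta,y)=\theta_0.$$

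A player of type $\theta$ has mean reward

$$\kappa(y)\Big[\frac14+\frac{g(y)}2+\frac\alpha rS_m(\theta,y)\Big] \tag{7}$$

on arm $m$.

The bracket lies in $[1/8,5/8]$. Its last term has slope at most $M/8$ in absolute value. That term varies only within $[1/(2M),1/M]$, where $g/2$ has slope between $-M/2$ and $-M/8$. Hence (7) is nonincreasing, and it satisfies (A1) and (A2) with $L=M+13$ and $\gamma=1/8$.

**Rewards.** In each round, the arms draw independent *states*. The state of arm $m\le d$ has three independent parts:

- $X_0\sim{\rm Bernoulli}(\kappa(y))$;
- $X_1\sim{\rm Bernoulli}(g(y))$;
- a triple $(s,b,e)$, where $(s,b)$ is uniform on $[r]\times\{0,1\}$ and the sign $e$ has conditional mean $8\alpha\sum_{i:i_s=b}\lambda_i(y)$.

A player on the arm receives

$$X_0\Big(\frac14+\frac{X_1}2+\frac{e\,\theta_{m,s,b}}4\Big)\in[0,1].$$

On arm $M$, use $\theta_0$ and give $e$ the mean $4\alpha/r$. These rewards have the means (7).

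Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The functions $\sqrt\kappa$ and $\sqrt{1-\kappa}$ are $C$-Lipschitz. The probabilities governing $X_1$ and $e$ are $C$-Lipschitz and bounded away from $0$ and $1$ on $[0,1]$. Therefore the laws of the states at fractional loads $\mathbf y$ and $\mathbf y'$ satisfy

$$H^2\le C\|\mathbf y-\mathbf y'\|_2^2. \tag{8}$$

**Prior.** Draw $z$ uniformly from $\{0,\dots,q-1\}^d$, and let

$$\chi_z(\theta)=\theta_0\prod_{m\le d}\prod_{s\le r}\theta_{m,s,(z_m)_s}.$$

Write $\mathbb E_0$ for expectation under uniform signs. The $D$ functions $\chi_z$ are orthonormal under $\mathbb E_0$ and have mean zero. Given $z$, draw the informed types independently with density $1+\chi_z$.

### B. Analysis of the Instances

**Lemma 7.** *With probability at least $3/4$ over the types, every profile with $|\iota(y_1)-z_1|\ge1$ has $J\le J^*-c/(qr^M)$.*

*Proof.* For $x\in\{0,\dots,q-1\}^d$, let

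$$w_x(\theta)=\max\big\{\theta_0,\,S_1(\theta,y^{(x_1)}),\dots,S_d(\theta,y^{(x_d)})\big\}.$$

By symmetry, $\mathbb E_0w_x$ does not depend on $x$. If $x\ne z$, then $\chi_z$ contains a sign that $w_x$ ignores, so $\mathbb E_0\chi_zw_x=0$.

The sums in $w_z$ are odd. Averaging $\theta_0w_z$ over $\theta_0$ therefore gives the indicator that all $d$ sums are negative. It follows that

$$\mathbb E_0\chi_zw_z=\Big[2^{-r}\sum_{k<r/2}(-1)^{r-k}\binom rk\Big]^d=\Big[2^{-r}\binom{r-1}{(r-1)/2}\Big]^d\ge(2r)^{-d}.$$

Let $\hat w_x$ be the average of $w_x$ over the informed players. There are at least $q$ of them, and $|w_x|\le r$. By Hoeffding's inequality, except with probability $2D\exp(-cq/r^{2d+2})\le1/4$,

$$\hat w_z\ge\max_{x\ne z}\hat w_x+\tfrac12(2r)^{-d}. \tag{9}$$

Consider the fractional loads $y^{(z_m)}$ for $m\le d$, with the remainder on arm $M$. They all lie in $[1/(2M),3/4]$. We can give every informed player an arm that maximizes $S_m$, and fill the remaining places with the other players. By (6),

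$$J^*\ge\frac38+\frac\alpha{2Mr}\hat w_z.$$

For an arbitrary profile, convexity gives

$$\max_mS_m(\theta,y_m)\le\sum_x\Big(\prod_{m\le d}\lambda_{x_m}(y_m)\Big)w_x(\theta).$$

If $|\iota(y_1)-z_1|\ge1$, the term $x=z$ has weight zero. Then (6) and $\kappa\le1$ give $J\le\frac38+\frac\alpha{2Mr}\max_{x\ne z}\hat w_x$. Now use (9). ∎

We also need a chain inequality for Hellinger distance. Sharper forms are known [22], and Appendix B proves the form we use.

**Lemma 8.** *Let $P,Q$ be laws of a finite sequence, with the same initial law and with history-dependent transition kernels $P_t,Q_t$. Then*

$${\rm TV}(P,Q)\le3\Big(\mathbb E_Q\sum_tH^2(P_t,Q_t)\Big)^{1/3}.$$

**Theorem 4.** *Let $q$ be admissible and let $K=4M^2q^d$.*

*(a) Averaged over the prior above, every decentralized policy has gap at least $c/(q\log^Mq)$ at every time $t\le cq^d$.*

*(b) There is a prior on homogeneous instances under which every centralized policy has average gap at least $c/q$ at every time $t\le cq^3$.*

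*Proof.* (a) Condition on the seed and on all private coins. Let $Y_t$ list the states of all arms at time $t$. The action of player $j$ is then a function $a_{t,j}(\theta_j,Y_{<t})$.

Let $\mathbf y_t$ be the vector of fractional loads. Let $\bar{\mathbf y}_t(Y_{<t})$ be its average over uniform informed types, with $Y_{<t}$ held fixed. Let $P$ be the true law of $z$, the types and the states. Define $Q$ in the same way, except that $Y_t$ is drawn at loads $\bar{\mathbf y}_t$. Under $Q$, the states are independent of $z$ and of the types.

Under $Q$, given $z$ and $Y_{<t}$, the variable $y_{t,m}-\bar y_{t,m}$ has variance at most $1/K$. Its mean is $\mathbb E_0[\chi_z\phi]$, where

$$\phi(\theta)=\frac1K\sum_{j\ \rm informed}\mathbf 1\{a_{t,j}(\theta,Y_{<t})=m\}\in[0,1].$$

Bessel's inequality gives $\sum_z(\mathbb E_0\chi_z\phi)^2\le1$. Hence

$$\mathbb E_Q\|\mathbf y_t-\bar{\mathbf y}_t\|_2^2\le M\Big(\frac1K+\frac1D\Big)\le\frac CD. \tag{10}$$

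By (8) and Lemma 8, the two laws up to time $t$ are within $C(t/D)^{1/3}$ in total variation.

Let $A_t=\{|\iota(y_{t,1})-z_1|<1\}$. For any random variable $\tilde y$,

$$A_t\subseteq\Big\{|y_{t,1}-\tilde y|>\frac1{400M^2}\Big\}\cup\Big\{|\iota(\tilde y)-z_1|<1+\frac q{100}\Big\}. \tag{11}$$

If $\tilde y$ is independent of $z$, the second event has probability at most $1/50+3/q$. Taking $\tilde y=\bar y_{t,1}$ and using (10),

$$Q(A_t)\le\frac1{50}+\frac3q+\frac CD.$$

Thus $P(A_t)\le1/4$ for $t\le cD$. With probability at least $1/2$, the event of Lemma 7 occurs and $A_t$ does not. This proves (a).

(b) Give every player the type $0$. Draw $i$ uniformly from $\{0,\dots,q-1\}$, and on arm 1 change the mean of $X_1$ to $g(y)+2\alpha\lambda_i(y)$. The slope bounds after (7) still hold. By (6), $J^*\ge3/8+\alpha/(2M)$, whereas $J\le3/8$ whenever $\lambda_i(y_1)=0$.

Condition on the controller's coins, and let $Q$ be the law without the added term. Under $Q$, the index $i$ is independent of the play. So $\lambda_i(y_{t,1})>0$ has probability at most $2/q$, and each round contributes at most

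$$C\alpha^2\,\mathbb E_Q\lambda_i(y_{t,1})\le C/q^3$$

to the sum in Lemma 8. For $t\le cq^3$, the true probability that $\lambda_i(y_{t,1})=0$ is therefore at least $1/2$. ∎

## VIII. Conclusion

Heterogeneous players with load-dependent rewards can learn a near-optimal allocation in a time that does not depend on their number. That time is $\tilde\Theta(\epsilon^{-\max\{3,M-1\}})$, against $\tilde\Theta(\epsilon^{-3})$ for a central controller. These bounds are worst-case over populations and instances, so they are consistent with logarithmic regret on each fixed instance.

Two gaps remain. For independent rewards and $M\ge4$, we have only placed the exponent between $(M-1)/6$ and $M-1$. For cumulative regret, we have only placed the exponent between $1-1/(M-1)$ and $1-1/M$.

## Appendix A. Matching Phase

### A. Proof of Lemma 2

Each player first rounds $v_i$ to a bit $b_i$ with mean $v_i$. Let $f_j(n)=\frac1M\sum_m\mu_j(m,n)$.

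A *probe* by a set $S$ takes one round. The members of $S$ play a fresh public uniform arm, and everyone else plays another arm. Each member rounds its reward to a bit with the same mean. Given the past and $S$, the bit of $j\in S$ has mean $f_j(|S|)$.

Let $s=\lfloor\gamma K/(10L)\rfloor$.

*Case $s=0$.* Here $K\le C$. For each ordered pair $(i,j)$ of distinct players, run two batches of $C\log(1/\eta)$ probes. Each probe contains $j$ and $V$ players other than $i,j$, where $V$ is fresh, public and uniform on $\{0,\dots,K-2\}$. Player $i$ joins the first batch if $b_i=1$ and the second otherwise. Its presence lowers the mean of $j$'s bit by

$$\frac{f_j(1)-f_j(K)}{K-1}\ge\frac\gamma K.$$

So $j$ decodes $b_i$ with error probability at most $\eta$. Let $Z_j$ be the average of the decoded bits and $b_j$.

*Case $s\ge1$.* Here $K/s\le20L/\gamma$ and $5s\le K/2$. Publicly draw disjoint uniform sets of $s$ *listeners* and $s$ *talkers*. The other players are *fillers*. Let $x$ be the number of talkers whose bit is $1$.

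A *probe at offset $n$*, for $0\le n\le4s$, contains all listeners and $V+n$ other players. Here $V$ is fresh, public and uniform on $\{0,\dots,K-5s\}$. The bit of listener $j$ has mean $F_j(n)=\mathbb Ef_j(s+V+n)$. For $n<4s$, telescoping and (A1)–(A2) give

$$F_j(n)-F_j(n+1)=\frac{f_j(s+n)-f_j(K-4s+n+1)}{K-5s+1}\ge\frac{\gamma-5sL/K}K\ge\frac\gamma{2K}.$$

A *test at offset $n$* consists of $C\log(1/\eta)$ probes at offset $n$ and as many at offset $2s$. The latter use only listeners and fillers. A listener outputs $1$ if its first average is smaller than its second, and $0$ otherwise.

The probability $\pi_j(n)$ of output $1$ depends only on $j$ and $n$. Since $s\gamma/(2K)\ge c$, Hoeffding's inequality gives

$$\pi_j(n)\le\eta\quad(n\le s),\qquad \pi_j(n)\ge1-\eta\quad(n\ge3s).$$

Draw a public $U$ uniformly from $\{0,\dots,3s-1\}$. Run a test at offset $x+U$, using $V+U$ fillers and the talkers whose bit is $1$. Then run a test at offset $U$, without the talkers. There are enough fillers, and nobody needs to know $x$.

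If $X_j,X'_j$ are the two outputs of listener $j$, then given the roles and $x$,

$$\mathbb E[X_j-X_j']=\frac1{3s}\sum_{i=0}^{x-1}\big(\pi_j(3s+i)-\pi_j(i)\big)\in\Big[(1-2\eta)\frac x{3s},\ \frac x{3s}\Big].$$

Player $j$ is a listener with probability $s/K$. Given that it is, $x/s$ has mean $\frac1{K-1}\sum_{i\ne j}v_i$. Therefore

$$Z_j=\frac{v_j}K+\frac{3(K-1)}s\,\mathbf 1\{j\text{ is a listener}\}\,(X_j-X_j')$$

has the required properties. ∎

### B. Proof of Lemma 3

For $\omega\in\Gamma$, let $e_\omega(y)=\exp(2\pi\mathrm i\langle\omega,y\rangle/(2q+1))$. Expand $\mathbf 1_B=\sum_\omega c_B(\omega)e_\omega$. Summing a geometric series in each coordinate gives, for every box,

$$|c_B(\omega)|\le w(\omega):=\prod_m\frac1{\max\{1,|\omega_m|\}}.$$

Let $\Sigma=\sum_\omega w(\omega)\le(3+2\ln q)^M$.

Draw a public $\omega$ with probability $w(\omega)/\Sigma$. Apply Lemma 2 to the real and imaginary parts of $\int e_\omega\,d\rho_i$, rescaled from $[-h,h]$ to $[0,1]$. Each player obtains a complex $Z$ with $|Z|\le Ch$, whose conditional mean is within $Ch\eta$ of $\frac1K\sum_i\int e_\omega\,d\rho_i$.

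For a box $B$, the player forms

$$\frac\Sigma{w(\omega)}\,{\rm Re}\big(c_B(\omega)Z\big).$$

This is bounded by $C\Sigma h$. For $\eta=c/(\Sigma h)$, its mean is within $1/2$ of $\frac1K\sum_i\rho_i(B)$. Repeat $C\Sigma^2h^2\log(q/\delta)$ times and average. The Azuma–Hoeffding inequality and a union bound over at most $(2q+1)^{2M}$ boxes complete the proof. ∎

### C. Proof of Lemma 4

We first describe agreement on one bit. Repeat the following $C\log q$ times:

1. Each player estimates the fraction of ones to within $1/12$. For this, use Lemma 3 with a mass at the origin equal to $12$ times the player's bit.
2. A public threshold is drawn uniformly from $\{1/3,2/3\}$.
3. Each player sets its bit to $1$ if its estimate exceeds the threshold, and to $0$ otherwise.

In each repetition, with conditional probability at least $1/2$, the threshold is at distance at least $1/6$ from the true fraction. All sound players then choose the same bit. Such a repetition occurs except with probability $q^{-C}$.

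On $\mathcal E$, at most $K/12$ players are faulty. If the sound players agree, their estimates are within $1/6$ of their common bit, so they keep it. Thus they end in agreement, on a bit that some sound player held initially.

Label $\mathcal S$ by all binary strings of a length $O(\log q)$, repeating elements if necessary. Agree on a string one bit at a time. Each player proposes the next bit of a maximizer of $F_j$ among the strings with its current prefix. The agreed bit was proposed by a sound player, so the largest remaining value of $F$ falls by at most $2\eta$ at each stage. A union bound over the stages finishes the proof. ∎

## Appendix B. Proof of Lemma 8

Fix $\eta>0$, and let $\mathcal H$ be the expectation in the statement. Let $P'$ use the kernel $P_t$ as long as $\sum_{s\le t}H^2(P_s,Q_s)\le\eta$, and use $Q_t$ afterwards. Let $R$ use the kernels $(P'_t+Q_t)/2$.

For densities $f$ and $f'$,

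$${\rm KL}\Big(f\,\Big\|\,\frac{f+f'}2\Big)\le\int\frac{(f-f')^2}{2(f+f')}\le H^2(f,f').$$

By the chain rule, both ${\rm KL}(P'\|R)$ and ${\rm KL}(Q\|R)$ are at most $\eta$. Pinsker's inequality gives ${\rm TV}(P',Q)\le\sqrt{2\eta}$.

The laws $P$ and $P'$ coincide on the event that the full sum is at most $\eta$. Its complement has $Q$-probability at most $\mathcal H/\eta$. So $Q(A)\le P(A)+\sqrt{2\eta}+\mathcal H/\eta$ for every event $A$. Take $\eta=\mathcal H^{2/3}$, or let $\eta\to0$ if $\mathcal H=0$. ∎

## Appendix C. Proof of Theorem 2

Use the means (7) and the same prior, now with independent Bernoulli rewards. Since $d\ge3$, we can choose a multiple $K$ of $4M^2q$ with $c_1\sqrt D/2\le K\le c_1\sqrt D$. Let $T=\lfloor c_2K^{1/3}\rfloor$. We show that $\Pr(A_T)\le1/4$ for small constants $c_1,c_2$. Lemma 7 then gives a gap of $c/(qr^M)$ at a time $T\ge cq^{d/6}$, which proves the theorem.

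*An auxiliary system.* In each round, generate $Y_t=K\mathbf y_t+TZ_t$, where $Z_t$ is standard Gaussian in $\mathbb R^M$. In the true system, $Y_t$ has no effect. In the auxiliary system, the Bernoulli means on arm $m$ are evaluated at $Y_{t,m}/K$ instead of $y_{t,m}$.

The square roots of (7) and of one minus (7) are $C$-Lipschitz on $\mathbb R$, and $H^2$ is subadditive over products. The rewards of one round therefore contribute at most $CK(T/K)^2$ in expectation to the sum in Lemma 8. So the two systems are within $C(T^3/K)^{1/3}\le Cc_2$ in total variation.

In the auxiliary system, condition on the policy's coins and on the uniform variables that generate the rewards. Each action is then a function of the player's type and of $Y_{<t}$. Given $Y=(Y_1,\dots,Y_T)$, let $\phi_j^Y(\theta)\in\{0,1\}^{MT}$ encode the actions of player $j$ with type $\theta$. Then $\|\phi_j^Y(\theta)\|^2=T$.

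Given the types, $Y$ has density $\varphi(v)$, where

$$v=Y-\sum_j\phi_j^Y(\theta_j)$$

and $\varphi$ is the $N(0,T^2I)$ density. For fixed types, the map $Y\mapsto v$ shifts each $Y_t$ by a function of $Y_{<t}$. It therefore preserves Lebesgue measure.

*The observations reveal little about $z$.* For $\xi\in[0,1]$, let $p_{z,\xi}$ be the density of $Y$ when the informed types have density $1+\xi\chi_z$. Note that $p_0=p_{z,0}$ does not depend on $z$.

Put $v_j=v+\phi_j^Y(\theta_j)$. Replacing $\theta_j$ by $\theta'$ multiplies $\varphi(v)$ by $\exp(\langle v_j,\phi_j^Y(\theta')-\phi_j^Y(\theta_j)\rangle/T^2)$. Hence

$$\partial_\xi p_{z,\xi}(Y)=\sum_{j\ \rm informed}\mathbb E\Big[\varphi(v)\,e^{-\langle v_j,\phi_j^Y(\theta_j)\rangle/T^2}\ \mathbb E_0\big[\chi_z(\theta')e^{\langle v_j,\phi_j^Y(\theta')\rangle/T^2}\big]\Big].$$

Here $Y$ is fixed, the outer expectation is over independent types with density $1+\xi\chi_z$, and the inner one is over $\theta'$. Define

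$$b_{j,l}=T^{-l/2}\big\|\mathbb E_0[\chi_z\,(\phi_j^Y)^{\otimes l}]\big\|,\qquad B(Y,z)=\sum_{j\ \rm informed}\ \sum_{l\ge1}2^{-l}b_{j,l}.$$

Bessel's inequality gives $\sum_zb_{j,l}^2\le1$. So for every $Y$, the average of $B(Y,z)$ over $z$ is at most $K/\sqrt D\le c_1$.

Let $\Lambda=\sqrt T(\|v\|+\sqrt T)/T^2$. Expand the inner exponential in a power series. Its constant term contributes nothing, and its $l$th term contributes at most $\Lambda^lb_{j,l}/l!\le e^{2\Lambda}2^{-l}b_{j,l}$. The other exponential is at most $e^\Lambda$. Thus

$$|\partial_\xi p_{z,\xi}(Y)|\le B(Y,z)\,\mathbb E[\varphi(v)e^{3\Lambda}].$$

Writing $v=TZ$, we have $3\Lambda\le12+\|Z\|^2/(4T)$. For any fixed types, it follows that

$$\int\varphi(v)e^{3\Lambda}\,dY\le e^{12}\Big(1-\frac1{2T}\Big)^{-MT/2}\le C.$$

Split $\int(p_0-p_{z,1})_+$ according to whether $B>\sqrt{c_1}$, and integrate the derivative bound over $\xi$ on the other part. This gives

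$${\rm TV}(p_0,p_{z,1})\le\int_{B>\sqrt{c_1}}p_0+C\sqrt{c_1}.$$

By Markov's inequality, the average of the right side over $z$ is at most $C\sqrt{c_1}$. So the law of $(z,Y)$ is within $C\sqrt{c_1}$ of a law under which they are independent.

Apply (11) with $\tilde y=Y_{T,1}/K$, remove the conditioning, and return to the true system. Since $\mathbb E(\tilde y-y_{T,1})^2=(T/K)^2$,

$$\Pr(A_T)\le\frac1{50}+\frac3q+C\Big(\frac TK\Big)^2+C\sqrt{c_1}+Cc_2\le\frac14.$$

This completes the proof. ∎

## Appendix D. The Need for a Shared Seed

Use the functions of Section VII with $q=8$, and let $K$ be a large multiple of $32M^2$. Give all players type $0$ and independent Bernoulli rewards. On arm 1, add the bump $\alpha[(1-\xi)\lambda_0+\xi\lambda_7]$ to the bracket in (7), where $\xi\in[0,1]$. Then $J^*\ge3/8+\alpha/(4M)$, whereas $J\le3/8$ whenever the bump vanishes.

Fix a policy with private coins only. Consider a second system in which rewards are drawn at that system's expected fractional loads $\bar{\mathbf y}_t$. Its players are independent, and by induction $\bar{\mathbf y}_t$ is continuous in $\xi$.

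Couple the two systems through the same coins and uniform variables. Let $e_t$ be the expected fraction of players whose histories differ before time $t$. Then

$$\mathbb E\|\mathbf y_t-\bar{\mathbf y}_t\|_\infty\le e_t+K^{-1/2},\qquad e_{t+1}\le e_t+L(e_t+K^{-1/2}).$$

So $\mathbb E\|\mathbf y_t-\bar{\mathbf y}_t\|_\infty\le(1+L)^tK^{-1/2}\le K^{-1/4}$ for $t\le c\log K$.

Fix such a $t$. By continuity, either $\iota(\bar y_{t,1})\ge3.5$ at $\xi=0$, or $\iota(\bar y_{t,1})\le3.5$ at $\xi=1$, or $\iota(\bar y_{t,1})=3.5$ at some $\xi$. In each case, the bump of that instance vanishes whenever $|\iota(y_{t,1})-\iota(\bar y_{t,1})|\le2.5$. This event has probability $1-o(1)$, so the gap at time $t$ is at least a positive constant. ∎
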